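# Quantifying Model Uniqueness at a Dimension-Free Query Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a model can be replaced by a mixture of its peers requires querying a whole ecosystem, so query cost limits which ecosystems can be audited. Consider $N$ models that are linear in $d$ features, with noise level $\sigma$, uniqueness margin $\gamma$ and error probability $\delta$. On a normalised design, the active audit of You (2026) spends order $Nd\sigma^2\gamma^{-2}\log(Nd/\delta)$ queries in total. Here we determine the optimal cost through three results. First, for every invertible design $\Phi$, every $N\ge\log^8 d$ and all margins below an explicit threshold, the minimax total is $\Theta(N\chi^2\sigma^2\gamma^{-2}\log(1/\delta))$. The constants are universal, and $\chi=\|\Phi^{-1}\|_{\infty\to2}$ equals one on a normalised design. Second, some condition on $N$ is necessary: for a bounded number of models, the cost at small margins grows exactly as $\log d$. Third, the linear model can be dropped. For arbitrary bounded responses, a mean absolute residual of size $\gamma$ can be detected with $O(N\gamma^{-2}\log(1/\delta))$ queries at unit noise, and this is optimal. A large ecosystem can therefore be audited at an average cost per model equal to that of testing a single scalar mean.

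## Introduction

An operator who maintains many related models needs to know which of them are redundant. You [1] formalised this question by calling a target model redundant when its response is a convex combination of the responses of its peers. The part that no such combination explains is the peer-inexpressible residual (PIER). When responses are noisy, detecting this residual takes repeated queries.

The main quantitative result of [1] is a scaling law for this task in a linear structural model. Every model is queried $C(\Phi)\sigma^2\gamma^{-2}\log(Nd/\delta)$ times at each of $d$ design points, where $C(\Phi)$ is an unspecified function of the design. The accompanying lower bound is one-dimensional. It settles the dependence on $\sigma$, $\gamma$ and $\delta$, but not on $d$, $N$ or $\Phi$.

Several lines of work address neighbouring questions. Bandit tests for convex hull membership [2, 3] and linear feasibility [4] observe a whole vector in each round, whereas an audit query returns one number. Randomised primal–dual methods [5, 6] solve matrix games from single entries, but their cost grows with the number of rows and the size of the entries. Adaptive sensing [7, 8] covers the case of one peer up to logarithmic factors, but involves no unknown mixture. Constrained active regression [9] handles unknown weights, but takes the design matrix, here the peer responses, as known.

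The central difficulty is that all mixtures must be refuted together, and they may fail at different scales. One mixture may be slightly wrong everywhere, while another is badly wrong on a few inputs. We address this in two steps. We first draw a *checklist* of inputs with individual tolerances, which no mixture can pass if the target is unique. We then decide whether some mixture passes, without estimating any model accurately.

The construction builds on known ideas. Checking many inputs coarsely and a few finely is Levin's work investment strategy [10]. Soundness follows the $\varepsilon$-net argument [11]. Deciding feasibility through the value of a game follows [4–6], and our players use the square-root potential of [13]. On their own, these tools cost at least order $N$ at each of about $\log d$ scales. The main new ingredient is a screen that recognises the few informative inputs from very noisy estimates of their leverage, which makes the costs of the scales summable. Its analysis adapts the leave-one-out argument of [12]. A new occupation-time lower bound shows that the sum over scales is unavoidable for small ecosystems.

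The Results section presents the scaling laws, and the Methods section specifies the audit. The Appendix contains the formal statements and proofs.

## Results

### Active Audits and Their Cost

**Notation.** There are $N\ge2$ models, namely a target $t$ and $K=N-1$ peers. We write $z=(x,\theta)$ for an input–dose pair and $Y_j(z)$ for the scalarised response of model $j$. The simplex of weights on the peers is $\Delta$. Put
$$a(z)=\big(Y_t(z)-Y_j(z)\big)_{j\ne t}\in\mathbb R^K,\qquad r_w(z)=a(z)^\top w .$$
For $w\in\Delta$, the function $r_w$ is the residual of the mixture $w$. The letters $C$ and $c$ denote positive universal constants, and $0<\delta\le1/40$.

A *query* $(j,z)$ returns $Y_j(z)$ plus independent noise with mean zero. An *audit* chooses queries adaptively, possibly at random. With probability at least $1-\delta$, it must answer "redundant" when the margin is zero and "unique" when the margin is at least $\gamma$. Its cost is its worst-case total number of queries over all models.

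### The Minimax Scaling Law in the Linear Model

In the model of [1], $Y_j(z)=\phi(z)^\top\beta_j$ with unrestricted $\beta_j\in\mathbb R^d$, and the noise is sub-Gaussian with variance proxy $\sigma^2$. Queries are made at $d$ design points whose feature matrix $\Phi$ is invertible. The margin is the Euclidean distance from $\beta_t$ to the convex hull of the peer coefficients. Let $T^*$ be the least cost of an audit, and define
$$\chi=\max_{\|y\|_\infty\le1}\|\Phi^{-1}y\|_2 .$$
Our main result, proved in Propositions 6 and 8, is that for all values of the parameters
$$T^*\le C\Big[\,Nd\log\frac{Nd}{\delta}+\big(N+N^{7/8}\log d\big)\frac{\chi^2\sigma^2}{\gamma^2}\log\frac1\delta\,\Big],\tag{1}$$
$$T^*\ge c\Big[\,Nd+N\,\frac{\chi^2\sigma^2}{\gamma^2}\log\frac1\delta\,\Big].\tag{2}$$
The first term in (1) pays for a pilot pass and does not depend on the margin. In particular,
$$\boxed{\,T^*=\Theta\Big(N\,\frac{\chi^2\sigma^2}{\gamma^2}\log\frac1\delta\Big)\quad\text{whenever } N\ge\log^8d\ \text{ and }\ \gamma^2\le\frac{\chi^2\sigma^2}{d\log(Nd)}.\,}$$

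Call a design *normalised* if $\Phi^\top\Phi=dI$, so that $\chi=1$. In the regime above, the average cost per model then falls from the $d\sigma^2\gamma^{-2}\log(Nd/\delta)$ of [1] to $\sigma^2\gamma^{-2}\log(1/\delta)$. For a general design, the single number $\chi$ captures the whole dependence on $\Phi$.

### Small Ecosystems and Fixed Protocols Pay for Dimension

The condition on $N$ cannot simply be deleted. For a normalised design and $\log(1/\delta)\le\sqrt d$, Propositions 8 and 9 give
$$T^*\ge c\,(N+\log d)\,\frac{\sigma^2}{\gamma^2}\log\frac1\delta .\tag{3}$$
The margin-dependent term in (1) is therefore also optimal for bounded $N$.

The gain cannot be obtained by changing only the decision rule of [1]. Proposition 10 considers protocols that query all models on the same points, chosen in advance. For $N$ of order $d$, such protocols can need order $N\sqrt d\,\sigma^2\gamma^{-2}$ queries, however the answers are processed.

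### Auditing Without a Structural Model

Now let $P$ be a design distribution on an arbitrary space, from which the auditor can draw points freely. Assume only that $|Y_j|\le B$ and that the noise has variance at most $\sigma^2$. Define the margins
$$\Gamma_p=\min_{w\in\Delta}\|r_w\|_{L^p(P)},\qquad p=1,2,$$
and let $T_p^*$ be the least cost of an audit for $\Gamma_p$. For $0<\gamma\le B$, Propositions 7 and 8 give
$$cN\frac{\sigma^2}{\gamma^2}\log\frac1\delta\ \le\ T_1^*\ \le\ CN\frac{\sigma^2+B^2}{\gamma^2}\log\frac1\delta,\tag{4}$$
$$T_1^*\ \le\ T_2^*\ \le\ C\Big(N+N^{7/8}\log\frac{2B}{\gamma}\Big)\frac{\sigma^2+B^2}{\gamma^2}\log\frac1\delta .\tag{5}$$
When $B=O(\sigma)$, the bounds in (4) match for every $N$, and (5) is optimal for $N\ge\log^8(2B/\gamma)$. For non-atomic $P$, Proposition 9 shows that (5) is then optimal for bounded $N$ as well.

When the fitting and evaluation designs both equal $P$, the uniqueness functional $\mathcal U_t$ of [1] is the $L^1(P)$ norm of the least-squares residual. Hence $\Gamma_1\le\mathcal U_t\le\Gamma_2$, and the three quantities vanish together. The audit in (5) thus tests $\mathcal U_t=0$ against $\mathcal U_t\ge\gamma$ with no feature map and no smoothness assumption.

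## Discussion

Auditing an ecosystem is much cheaper than learning it. An optimal audit compares models on a common set of inputs, but it lets the data decide how often each model is queried at each input. Our bounds concern the total cost. The target receives half of the queries after the pilot pass, so we do not claim a dimension-free budget for each model separately.

Some gaps remain. For intermediate $N$, the margin-dependent terms in (1) and (3) differ by a factor of at most $C\log^{7/8}(2d)$, and we have no reason to think that the exponent $7/8$ is optimal. The pilot term is determined only up to its logarithm. The bounds without a structural model do not match when $\sigma\ll B$. The constants have not been optimised.

## Methods

### Calls, References and Row Estimates

A *call* to $(z,j)$ queries the target and peer $j$ at $z$ and returns the difference $y$ of the answers, so that $\mathbb Ey=a_j(z)$. We describe the audit for $\Gamma_2$, with square-integrable responses, under two conditions.

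- **(A)** The auditor knows a function $h$ and a number $V>0$ such that $\mathbb E(y-h_j(z))^2\le V^2$ for every call $(z,j)$.
- **(B)** The auditor knows $R\ge2$ such that $|r_w(z)|\le R\max\{\gamma,\|r_w\|_{L^2(P)}\}$ for all $w\in\Delta$ and all $z$.

A *row estimate* at $z$ with real budget $n>0$ makes a Poisson$(n)$ number of calls, to independent uniformly chosen peers $J_s$, and returns
$$\hat a=h(z)+\frac Kn\sum_s\big(y_s-h_{J_s}(z)\big)e_{J_s}.$$
The moment formulas for compound Poisson sums give
$$\mathbb E\hat a=a(z),\qquad \operatorname{Cov}(\hat a)\preceq\frac{KV^2}{n}I .\tag{6}$$

### Construction of the Checklist

A *checklist* $\mathcal L$ is a finite list of pairs $(z_i,\tau_i)$ with tolerances $\tau_i>0$. A vector $w$ *passes* if $|r_w(z_i)|\le\tau_i$ for all $i$. The *weight* and *value* of the list are
$$\operatorname{wt}(\mathcal L)=\sum_i\tau_i^{-2},\qquad v(\mathcal L)=\min_{w\in\Delta}\max_i\frac{|r_w(z_i)|}{\tau_i}.$$
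The empty list has value zero.

Let $\ell_*$ be the least positive integer with $2^{\ell_*/4}\ge K^{1/7}$. For each *band* $\ell=1,\dots,\ell_*$, set
$$\mu=\frac{2^\ell\gamma}{12},\quad k=\lceil2^{-\ell/4}K\rceil,\quad \kappa=\frac Kk,\quad \alpha=\frac1{100\ell^2},\quad H=\frac{4^\ell}{\alpha},\quad \lambda=\frac{C_1k\log H}{\alpha\gamma^2},$$
where $C_1$ is the constant of Proposition 2. Put $\mu'=2\mu$ if $\ell<\ell_*$ and $\mu'=2R\mu$ if $\ell=\ell_*$. Let $\nu$ be the measure $dP(z)\,2\tau\,d\tau$ on pairs with $\mu\le\tau<\mu'$. Since $2^{\ell_*/4}\le2^{1/4}K^{1/7}$, we have
$$1\le\kappa\le\min\{K,2^{\ell/4}\},\qquad \kappa^{7/2}\le2\sqrt K,\qquad k\le3\cdot2^{-\ell/4}K .\tag{7}$$

Each band contributes three kinds of entries to the checklist.

1. **Anchors.** Draw $m=\lceil\kappa K\rceil$ independent points from $P$ and list them with tolerance $\mu/\kappa$. At each, form a row estimate with budget $n_1=V^2\kappa^4/(\alpha\mu^2)$. Stack these estimates in $\hat A\in\mathbb R^{m\times K}$ and put $Q_\tau=(\hat A^\top\hat A+k^2\tau^2I)^{-1}$.
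2. **Plain entries.** List the points $(z,\tau)$ of a Poisson process with intensity $\lambda\nu$.
3. **Screened entries.** Draw candidates $(z,\tau)$ from a Poisson process with intensity $\kappa\lambda\nu$. For each candidate, form two independent row estimates $\hat a,\hat a'$ with budget $n_2(\tau)=64V^2\kappa^{5/2}/(\sqrt K\tau^2)$. List the candidate if $\hat a^\top Q_\tau\hat a'>1/2$.

By (7), every tolerance is at least $\gamma/12$.

### Evaluation of the Checklist

For a non-empty list, let $G$ be the matrix with the two rows $\pm a(z_i)^\top/\tau_i$ for each entry. Then $v(\mathcal L)=\min_w\max_u u^\top Gw$, where $u$ ranges over distributions on rows. Let $G^0$ be the known matrix obtained by replacing $a$ with $h$, and put
$$M=V^2\max\Big\{K\max_i\tau_i^{-2},\ 2\operatorname{wt}(\mathcal L)\Big\}.$$
Let $\pi^w$ be uniform on the peers, and let $\pi^u$ give each row probability proportional to $\tau_i^{-2}$. By (A), one call yields a *sample* $X$ of any entry $(i,j)$ with
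$$\mathbb EX=(G-G^0)_{ij},\qquad \mathbb EX^2\le M\min\{\pi^u_i,\pi^w_j\}.\tag{8}$$

A player with base distribution $\pi$ uses the Bregman divergence of $-2\sum_i\sqrt{\pi_ix_i}$, namely
$$D(x',x)=\sum_i\sqrt{\pi_i/x_i}\,\Big(\sqrt{x_i'}-\sqrt{x_i}\Big)^2 .$$
Set $n=\lceil10^6M\rceil$, $\eta=1/(2\sqrt{Mn})$, $(w_0,u_0)=(\pi^w,\pi^u)$ and $g_0^w=g_0^u=0$. Round $s=1,\dots,n$ has four steps.

1. Let $(w_s,u_s)$ be the saddle point, minimising in $w$ and maximising in $u$, of
$$\eta\,u^\top G^0w+\eta\langle g^w_{s-1},w\rangle+D(w,w_{s-1})-\eta\langle g^u_{s-1},u\rangle-D(u,u_{s-1}).$$
2. Put $q^w=(w_s+\pi^w)/2$. Sample an entry $(I,J)\sim u_s\otimes q^w$ and set $\tilde g_s^w=Xe_J/q^w_J$. Likewise put $q^u=(u_s+\pi^u)/2$, sample a new entry $(I,J)\sim q^u\otimes w_s$ and set $\tilde g_s^u=-Xe_I/q^u_I$.
3. For each player, with current distribution $x$, obtain $g_s$ from $\tilde g_s$ by zeroing any coordinate with $\eta|\tilde g_{s,i}|\sqrt{x_i/\pi_i}>1/2$.
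4. Sample a third entry from $u_s\otimes w_s$ and record $u_s^\top G^0w_s+X$.

The saddle point exists by the minimax theorem. Its coordinates are positive because the potential has infinite slope at zero. Let $\hat v$ be the average of the recorded values. One run of the audit answers "unique" exactly when $\hat v>1/2$.

# Appendix

## A. Upper Bounds for Active Auditing

This appendix analyses the audit in the Methods and then derives the upper bounds in (1), (4) and (5).

### A.1 Estimating the Value of a Checklist

We begin by showing that evaluating a checklist costs order $M$ calls, with no logarithmic factor and no dependence on the size of $G^0$.

**Proposition 1 (Evaluation of a checklist).** *Under (A), the evaluation makes $3\lceil10^6M\rceil$ calls, and $|\hat v-v(\mathcal L)|<1/2$ with probability at least $19/20$.*

*Proof.* Consider either player, with iterates $x_s$ and a fixed comparator $x^*$. Let $c_s=G^{0\top}u_s$ for the $w$-player and $c_s=-G^0w_s$ for the $u$-player. Then $x_s$ minimises $\eta\langle c_s+g_{s-1},x\rangle+D(x,x_{s-1})$. Define $x_{n+1}$ in the same way with $c_{n+1}=0$. First-order optimality gives
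$$\eta\langle c_s+g_{s-1},x_s-x^*\rangle\le D(x^*,x_{s-1})-D(x^*,x_s)-D(x_s,x_{s-1}).$$
Summing over $s\le n+1$ and using $D(x^*,\pi)\le2$, we obtain
$$\eta\sum_{s=1}^n\langle c_s+g_s,x_s-x^*\rangle\le2+\sum_{s=1}^n\big[\eta\langle g_s,x_s-x_{s+1}\rangle-D(x_{s+1},x_s)\big].\tag{9}$$

Fix a round, drop its index and condition on the past. By (8), $\mathbb E\tilde g_i^2\le M\pi_i/q_i$, where $q=(x+\pi)/2$. We bound three quantities.

First, put $b_i=\eta g_i\sqrt{x_i/\pi_i}$, so that $|b_i|\le1/2$ and $\mathbb Eb_i^2\le2\eta^2M$. Write coordinate $i$ of the next iterate as $x_i(1+\rho)^2$. Its contribution to the bracket in (9) is
$$\sqrt{\pi_ix_i}\,\big[-2b_i\rho-(1+b_i)\rho^2\big]\le\sqrt{\pi_ix_i}\,\frac{b_i^2}{1+b_i}\le2\sqrt{\pi_ix_i}\,b_i^2 .$$
Since $\sum_i\sqrt{\pi_ix_i}\le1$, the positive part of the bracket has expectation at most $4\eta^2M$.

Second, the truncation satisfies
$$\mathbb E|\tilde g_i-g_i|\le2\eta\sqrt{x_i/\pi_i}\;\mathbb E\tilde g_i^2\le2\eta M\frac{\sqrt{x_i\pi_i}}{q_i}\le2\eta M .$$
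Hence $\mathbb E|\langle\tilde g-g,x-x^*\rangle|\le4\eta M$.

Third, $\tilde g$ has at most one non-zero coordinate, so $\mathbb E\langle\tilde g,x-x^*\rangle^2\le2M\|x-x^*\|_2^2\le4M$. If $\bar g_s$ is the conditional mean of $\tilde g_s$, the martingale $\sum_s\langle\bar g_s-\tilde g_s,x_s-x^*\rangle$ therefore has mean absolute value at most $2\sqrt{Mn}$.

Combining these bounds with (9) yields
$$\mathbb E\Big(\sum_s\langle c_s+\bar g_s,x_s-x^*\rangle\Big)_+\le\frac2\eta+8\eta Mn+2\sqrt{Mn}=10\sqrt{Mn}.$$
The vector $c_s+\bar g_s$ equals $G^\top u_s$ for the $w$-player and $-Gw_s$ for the $u$-player. Take optimal strategies of the game $G$ as comparators. The sum above is then at least $\sum_su_s^\top Gw_s-nv(\mathcal L)$ for the first player, and at least the negative of this quantity for the second. Thus
$$\mathbb E\Big|\sum_su_s^\top Gw_s-nv(\mathcal L)\Big|\le20\sqrt{Mn}.$$
Each recorded value has conditional mean $u_s^\top Gw_s$ and conditional variance at most $M$. Therefore $\mathbb E|\hat v-v(\mathcal L)|\le21\sqrt{M/n}\le0.021$, and Markov's inequality finishes the proof. ∎

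### A.2 Random Entries Catch Widespread Violations

Next we need a net bound for functions that split into a part of small norm and a part of small dimension.

**Proposition 2 (Poisson nets).** *There is a universal constant $C_1$ with the following property. Let $k\ge1$ be an integer, $H\ge2$ and $\mathcal E>0$. Let $\nu$ be a measure of total mass at most $H\mathcal E$, and let $\psi$ map its domain into a Euclidean unit ball. Let $\mathcal F$ be a class of functions of the form $f=\langle\psi,b\rangle+g$, where $\|b\|_2^2\le9k$ and $g$ belongs to one of at most $H^k$ fixed linear spaces of dimension at most $2k$. Let $\Pi$ be a Poisson process with intensity $(C_1k\log H/\mathcal E)\,\nu$. With probability at least $1-1/H$, every $f\in\mathcal F$ with $|f|\le1$ on $\Pi$ satisfies $\nu(|f|>3)<\mathcal E$.*

All classes used below are indexed linearly by a compact set of weights, so measurability causes no difficulty.

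*Proof.* Put $s=C_1k\log H$ and let $\Pi'$ be an independent copy of $\Pi$. Suppose that the conclusion fails for some $f$. The number of points of $\Pi'$ with $|f|>3$ is Poisson with mean at least $s$. For large $C_1$, Chebyshev's inequality shows that it is at least $s/2$ with probability at least $1/2$.

The size of $\Pi\cup\Pi'$, counted with multiplicity, is Poisson with mean at most $2sH$. It exceeds $n=\lceil4sH\rceil$ with probability at most $e^{-sH/2}$. Condition on a union of size at most $n$. Its points are assigned to $\Pi$ and $\Pi'$ by independent fair coins.

We compress $b$ by the perceptron argument [14]. Start from $\tilde b=0$. While some point $i$ of the union has $|\langle\psi_i,b-\tilde b\rangle|>1$, add $\pm\psi_i$ to $\tilde b$, with the sign of that inner product. Each step lowers $\|b-\tilde b\|_2^2$ by more than one, so there are at most $9k$ steps. At the end, $\tilde f=\langle\psi,\tilde b\rangle+g$ is within one of $f$ on the union. The set $\{|\tilde f|>2\}$ then avoids $\Pi$ and contains every point with $|f|>3$.

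We count the subsets of the union that can arise in this way. There are at most $\binom{2n+9k}{9k}$ choices of $\tilde b$. Fix $\tilde b$ and the linear space. The positivity sets of a fixed function plus a member of a $2k$-dimensional linear space have VC dimension at most $2k$ [15]. By Sauer's lemma there are at most $(en/2k)^{2k}$ sets $\{\tilde f>2\}$, and the same bound holds for $\{\tilde f<-2\}$. The total is at most
$$\binom{2n+9k}{9k}H^k\Big(\frac{en}{2k}\Big)^{4k}\le\Big(\frac{2n}k\Big)^{14k}\le(10C_1H^2)^{14k}.$$
A fixed set of at least $s/2$ points avoids $\Pi$ with probability at most $2^{-s/2}$. The failure probability is thus at most
$$2e^{-sH/2}+2(10C_1H^2)^{14k}\,2^{-s/2}.$$
For a large universal $C_1$, this is at most $1/H$ for all $k\ge1$ and $H\ge2$. ∎

### A.3 Accuracy of the Leverage Screen

Fix a band and define the *leverage* $\Lambda(z,\tau)=a(z)^\top Q_\tau a(z)$. Let $p(z,\tau)$ be the probability that a candidate $(z,\tau)$ is listed, given the anchors and their estimates. The screen keeps candidates of high leverage and discards most others.

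**Proposition 3 (Accuracy of the screen).** *Under (A), $p(z,\tau)\ge1/2$ whenever $\Lambda(z,\tau)>1$. Moreover, $\mathbb E\int p(z,\tau)\,dP(z)\le25/\kappa$ for every $\tau$ in the band.*

*Proof.* Write $Q=Q_\tau$, $\hat a=a+\xi$ and $\hat a'=a+\xi'$. Then
$$\hat a^\top Q\hat a'-\Lambda=\xi^\top Qa+a^\top Q\xi'+\xi^\top Q\xi',$$
and the three terms are centred and uncorrelated. Put
$$b=\frac{KV^2}{n_2(\tau)k^2\tau^2}=\frac1{64\sqrt{K\kappa}}.$$
By (6), $Q\preceq(k\tau)^{-2}I$ and $\kappa\le K$, the variance is at most
$$2b\Lambda+Kb^2\le\frac{\Lambda+1}{32\kappa}.$$
Chebyshev's inequality gives $p\ge3/4$ when $\Lambda>1$, and $p\le1/\kappa$ when $\Lambda\le1/4$. This proves the first claim. It also shows that $p\le1/\kappa+4\min\{1,\Lambda\}$ everywhere.

For the second claim, treat $z\sim P$ as an additional anchor with row estimate $\hat a_{m+1}=a(z)+\xi_{m+1}$. By (6), the error of every anchor estimate satisfies
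$$\mathbb E\|\xi_i\|_2^2\le K^2V^2/n_1=\alpha k^2\mu^2/\kappa^2 .\tag{10}$$
Let $U=\hat a_{m+1}^\top Q\hat a_{m+1}$. The Sherman–Morrison formula gives
$$\frac U{1+U}=\hat a_{m+1}^\top\Big(\sum_{i\le m+1}\hat a_i\hat a_i^\top+k^2\tau^2I\Big)^{-1}\hat a_{m+1}.$$
The $m+1$ quadratic forms of this type are exchangeable and sum to at most $K$, as in [12]. Hence $\mathbb E\min\{1,U\}\le2K/(m+1)\le2/\kappa$.

Finally, $\Lambda\le2U+2\|\xi_{m+1}\|_2^2/(k\mu)^2$. Together with (10), this gives $\mathbb E\min\{1,\Lambda\}\le6/\kappa$, and so $\mathbb Ep\le25/\kappa$. ∎

### A.4 Soundness and Cost of the Checklist

We can now show that a light checklist refutes all mixtures at once.

**Proposition 4 (Soundness and cost).** *Assume (A) and (B). If $\Gamma_2=0$, then $v(\mathcal L)=0$ almost surely. If $\Gamma_2\ge\gamma$, then $v(\mathcal L)>1$ with probability at least $19/20$. In all cases, the expected number of calls in the construction and the quantity $V^2\,\mathbb E\operatorname{wt}(\mathcal L)$ are at most*
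$$CV^2\gamma^{-2}\big(K+K^{7/8}\log R\big).$$

*Proof.* If $\Gamma_2=0$, some $r_w$ with $w\in\Delta$ vanishes almost everywhere, and hence at all sampled points.

*Reduction to one norm.* Suppose that $\Gamma_2\ge\gamma$, and let
$$W=\{w\in[0,\infty)^K:\ \|w\|_1\le1,\ \|r_w\|_{L^2(P)}=\gamma\}.$$
A passing vector in $\Delta$ can be scaled down to a passing vector in $W$. It therefore suffices to show that no $w\in W$ passes.

For $w\in W$, put $f_w(z,\tau)=r_w(z)/\tau$. Condition (B) and scaling give $|r_w|\le R\gamma$. The bands cover $\gamma/6\le\tau<R\gamma/3$, so their measures $\nu_\ell$ satisfy
$$\sum_\ell\nu_\ell(|f_w|>3)=\int_{\gamma/6}^\infty P(|r_w|>3\tau)\,2\tau\,d\tau\ge\frac{\gamma^2}9-\frac{\gamma^2}{36}=\frac{\gamma^2}{12}.\tag{11}$$
We will show that in each band, with probability at least $1-3\alpha$,
$$\nu(|f_w|>3)\le3\alpha\gamma^2\quad\text{for every passing } w\in W.\tag{12}$$
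The values of $3\alpha$ sum to less than $1/20$ over the bands. Thus (11) and (12) rule out every $w\in W$ with probability at least $19/20$.

*Localisation.* Fix a band and let $\Sigma=\mathbb E_P[aa^\top]$. Almost surely $a(z)$ lies in the range of $\Sigma$. Cauchy–Schwarz then gives $r_w(z)^2\le\gamma^2a(z)^\top\Sigma^+a(z)$ for all $w\in W$. Up to a null set, every set $\{|f_w|>3\}$ is therefore contained in
$$\mathcal D=\{(z,\tau):\tau^2\le\gamma^2a(z)^\top\Sigma^+a(z)\}.$$
We have $\nu(\mathcal D)\le\min\{\mu'^2,K\gamma^2\}\le4^\ell\gamma^2=H\alpha\gamma^2$. Here the first entry of the minimum is used for $\ell<\ell_*$ and the second for $\ell=\ell_*$.

*High leverage.* Condition on the anchors and their estimates. The screened entries in $\mathcal D$ form a Poisson process with intensity $\kappa\lambda\,p\,\nu$. The functions $f_w$ lie in one linear space of dimension at most $K$. Apply Proposition 2 to the measure $p\nu$ on $\mathcal D$, with $K$ in place of $k$, $b=0$ and $\mathcal E=\alpha\gamma^2$. By Proposition 3, with probability at least $1-1/H$, every passing $w\in W$ satisfies
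$$\nu(|f_w|>3,\ \Lambda>1)\le2\alpha\gamma^2 .$$

*Low leverage.* On the set $\{\Lambda\le1\}$, put $x=\hat AQ_\tau a(z)$ and $y=k\tau Q_\tau a(z)$. Then $a(z)=\hat A^\top x+k\tau y$ and $\|x\|_2^2+\|y\|_2^2=\Lambda\le1$. Consequently,
$$f_w=\big\langle\psi,\ (\hat Aw/\mu,\ kw)\big\rangle,\qquad \psi=\big((\mu/\tau)x,\ y\big),\qquad\|\psi\|_2\le1 .$$

Write $\hat A=A+E$, where $A$ contains the true anchor rows. Since $m\le2\kappa^2k$, inequality (10) gives $\mathbb E\|E\|_F^2\le2\alpha k^3\mu^2$. Hence $\|E\|_F^2\le2k^3\mu^2$ with probability at least $1-\alpha$. On this event, splitting off the $k$ largest singular values gives $E=E_1+E_2$ with
$$\operatorname{rank}E_1\le k,\qquad\|E_2\|_{\rm op}^2\le2k^2\mu^2 .$$

Let $w\in W$ pass the anchors, so that $\|Aw\|_2^2\le m\mu^2/\kappa^2\le2k\mu^2$. Write $w=w'+w''$, where $w'$ keeps the $k$ largest coordinates. Then $\|w''\|_2^2\le\|w''\|_\infty\|w''\|_1\le1/k$. Now decompose
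$$\Big(\frac{\hat Aw}\mu,\ kw\Big)=\Big(\frac{Aw+E_2w''}\mu,\ kw''\Big)+\Big(\frac{Ew'+E_1w''}\mu,\ kw'\Big).$$
The first vector has squared norm at most $8k+k=9k$. The second lies in a subspace of dimension at most $2k$ determined by the $k$ chosen coordinates. There are at most $\binom Kk\le(e\kappa)^k\le H^k$ such subspaces.

Proposition 2 therefore applies to the plain entries in $\mathcal D\cap\{\Lambda\le1\}$, with $\mathcal E=\alpha\gamma^2$. With conditional probability at least $1-1/H$, every passing $w\in W$ satisfies
$$\nu(|f_w|>3,\ \Lambda\le1)\le\alpha\gamma^2 .$$
The total failure probability in the band is at most $\alpha+2/H\le3\alpha$. This proves (12).

*Cost.* By (7), the expected number $mn_1$ of calls at the anchors and their scaled weight $V^2m\kappa^2/\mu^2$ are both at most
$$\frac{2\kappa^5KV^2}{\alpha\mu^2}\le C\ell^22^{-3\ell/4}\,\frac{KV^2}{\gamma^2}.$$
The plain entries have expected weight $2\lambda\log(\mu'/\mu)$. By Proposition 3, the screened entries have at most $25$ times this expected weight. The expected number of screening calls is
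$$\kappa\lambda\int_\mu^{\mu'}2n_2(\tau)\,2\tau\,d\tau=256\,\lambda V^2\frac{\kappa^{7/2}}{\sqrt K}\log\frac{\mu'}\mu\le512\,\lambda V^2\log\frac{\mu'}\mu .$$
Finally, $\lambda\le C\ell^32^{-\ell/4}K/\gamma^2$. All anchor costs, and all costs of the bands $\ell<\ell_*$, thus sum to at most $CKV^2/\gamma^2$. The last band adds at most
$$C\ell_*^3K^{6/7}V^2\gamma^{-2}\log(2R)\le C'K^{7/8}V^2\gamma^{-2}\log R ,$$
because $\ell_*\le C\log(2K)$. ∎

### A.5 Sample Complexity of the Audit

We first combine the two stages and amplify the confidence.

**Proposition 5 (Audit with a reference).** *Under (A) and (B), there is an audit for $\Gamma_2$ with cost at most*
$$C\big[1+V^2\gamma^{-2}(K+K^{7/8}\log R)\big]\log(1/\delta).$$

*Proof.* All tolerances are at least $\gamma/12$, so $M\le V^2(144K\gamma^{-2}+2\operatorname{wt}(\mathcal L))$. By Propositions 1 and 4, one run errs with probability at most $1/10$. Its expected number of calls is at most a universal multiple of the bracket in the statement.

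Stop a run, with an arbitrary answer, once it reaches twenty times this bound. By Markov's inequality its error probability is then at most $3/20$. The majority of $O(\log(1/\delta))$ independent runs errs with probability at most $\delta$. ∎

In the linear model, the pilot pass supplies the reference, and a semidefinite program supplies the design distribution.

**Proposition 6 (Sample complexity in the linear model).** *For every invertible $\Phi$ and all $\sigma,\gamma>0$,*
$$T^*\le C\Big[Nd\log\frac{Nd}\delta+\big(N+N^{7/8}\log d\big)\frac{\chi^2\sigma^2}{\gamma^2}\log\frac1\delta\Big].$$

*Proof.* Nesterov's theorem [16] states that every positive semidefinite matrix $S$ satisfies
$$\max\{\operatorname{tr}(SX):X\succeq0,\ X_{ii}=1\}\le\frac\pi2\max_{y\in\{\pm1\}^d}y^\top Sy .$$
By semidefinite duality, the left side equals $\min\{\sum_iv_i:\operatorname{diag}(v)\succeq S\}$. Take $S=\Phi^{-\top}\Phi^{-1}$ and a minimiser $v$, so that $\sum_iv_i\le\pi\chi^2/2$. Let $P$ give design point $i$ the mass $\frac12v_i/\sum_jv_j+\frac1{2d}$. For every $y\in\mathbb R^d$,
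$$\|\Phi^{-1}y\|_2^2\le\sum_iv_iy_i^2\le\pi\chi^2\|y\|_{L^2(P)}^2,\qquad\|y\|_\infty\le\sqrt{2d}\,\|y\|_{L^2(P)} .$$
The vector of residuals at the design points is $\Phi(\beta_t-\sum_jw_j\beta_j)$. A Euclidean margin of at least $\gamma$ therefore implies $\Gamma_2\ge\gamma/(2\chi)$, and a zero margin implies $\Gamma_2=0$. Condition (B) holds with $R=2\sqrt d$.

Query each model $\lceil2\log(4Nd/\delta)\rceil$ times at each design point. By the sub-Gaussian tail bound, all $Nd$ sample means are within $\sigma$ of their expectations with probability at least $1-\delta/2$. Let $h_j$ be the difference between the sample means of the target and peer $j$. On this event, (A) holds for fresh calls with $V^2=2\sigma^2+4\sigma^2$.

Apply Proposition 5 with margin $\gamma/(2\chi)$ and error probability $\delta/2$. The stopping rule enforces its cost bound even if the pilot fails. ∎

Bounded responses need no pilot, and the $L^1$ margin needs no screen.

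**Proposition 7 (Sample complexity without a structural model).** *If $|Y_j|\le B$, the noise variance is at most $\sigma^2$ and $0<\gamma\le B$, then the upper bounds in (4) and (5) hold.*

*Proof.* Conditions (A) and (B) hold with $h=0$, $V^2=2\sigma^2+4B^2$ and $R=2B/\gamma$. Proposition 5 gives the bound on $T_2^*$. The inequality $T_1^*\le T_2^*$ holds because $\Gamma_1\le\Gamma_2$ and the two margins vanish together.

For $\Gamma_1$, put $\tau_\ell=2^\ell\gamma/24$ for $\ell\ge1$, stopping at the first $\ell$ with $3\tau_\ell\ge2B$. List with tolerance $\tau_\ell$ the points of a Poisson process with intensity $C_1K3^\ell\log(10\cdot3^\ell)P$. Apply Proposition 2 to the functions $r_w/\tau_\ell$, with $k=K$, $b=0$, $\mathcal E=3^{-\ell}$ and $H=10\cdot3^\ell$. With probability at least $19/20$, every passing $w\in\Delta$ satisfies $P(|r_w|>3\tau_\ell)\le3^{-\ell}$ at every level. For such $w$,
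$$\|r_w\|_{L^1(P)}\le3\tau_1+\sum_{\ell\ge1}3\tau_\ell\,3^{-\ell}=\frac\gamma2 .$$
On this event, $\Gamma_1\ge\gamma$ implies $v(\mathcal L)>1$. If $\Gamma_1=0$, then $v(\mathcal L)=0$ almost surely. The expected weight is at most $CK\gamma^{-2}\sum_\ell\ell(3/4)^\ell$, and all tolerances are at least $\gamma/12$. The argument of Proposition 5 now gives the bound on $T_1^*$. ∎

## B. Minimax Lower Bounds

Throughout this appendix the noise is $\mathcal N(0,\sigma^2)$, and $T$ is the cost of an arbitrary audit. We use the Bretagnolle–Huber inequality [17, Theorem 14.2]: if the two error probabilities of a test between laws $\mathbb P$ and $\mathbb P'$ sum to at most $\epsilon$, then $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\log(1/(2\epsilon))$. Since $\Phi$ is invertible, the linear model allows arbitrary responses at the design points.

### B.1 Every Peer Must Be Examined

The first bound uses the fact that any one peer could be a clone of the target. Its margin-dependent part is the standard argument for testing a lowest mean [18], applied in the worst direction of the design.

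**Proposition 8 (Linear cost in the number of peers).** *In the linear model,*
$$T^*\ge\max\Big\{\frac{2K\chi^2\sigma^2}{\gamma^2}\log\frac1{4\delta},\ \frac{Kd}{16}\Big\}.$$
*For bounded responses with $\gamma\le B$, we have $T_1^*\ge2K\sigma^2\gamma^{-2}\log(1/(4\delta))$.*

*Proof.* Choose $y$ with $\|y\|_\infty\le1$ and $\|\Phi^{-1}y\|_2=\chi$. Let $\beta_t=0$, and give every peer the coefficient $\gamma\Phi^{-1}y/\chi$. The margin is $\gamma$, and all responses are at most $\gamma/\chi$ in absolute value. Replacing peer $j$ by zero makes the target redundant.

Let $n_j$ be the number of queries to peer $j$ in the original ecosystem. The chain rule for relative entropy and the Bretagnolle–Huber inequality give
$$\frac{\gamma^2}{2\chi^2\sigma^2}\,\mathbb En_j\ge\log\frac1{4\delta}.$$
Summing over $j$ proves the first bound. The same argument with a zero target and constant peers equal to $\gamma$ proves the bound on $T_1^*$.

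For the remaining bound, let the target be zero. Let each peer be zero except for a positive spike at an independent uniformly chosen design point. If the common height of the spikes is large enough, the margin is at least $\gamma$. Removing the spike of peer $j$ makes the target redundant.

Couple the runs with and without this spike. They coincide until the spike is queried, so it is queried with probability at least $1-2\delta\ge1/2$. The run without the spike is independent of its location. The spike is therefore found within the first $d/4$ queries to peer $j$ with probability at most $1/4$. In the ecosystem with all spikes, this gives $\mathbb P(n_j>d/4)\ge1/4$ for every $j$, and hence $T\ge Kd/16$. ∎

### B.2 The Cost of an Unknown Scale

The second bound shows that the searches for residuals of different heights cannot share their queries.

**Proposition 9 (Logarithmic cost for small ecosystems).** *For a normalised design, let $L$ be the number of integers $\ell\ge1$ with $4^{\ell+1}\log(1/\delta)\le d$. Then*
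$$T^*\ge cL\,\sigma^2\gamma^{-2}\log(1/\delta).$$
*For bounded responses and non-atomic $P$, the same bound holds for $T_2^*$ with $L=\lfloor\log_2(B/\gamma)\rfloor$.*

*Proof.* Rescale so that $\sigma=1$. For a normalised design, the Euclidean margin equals $\Gamma_2$ under the uniform distribution on the $d$ design points, which we call cells. In the non-atomic case, partition the space into $d\ge4^{L+1}\log(1/\delta)$ cells of equal mass. Let all peers be zero. Their answers can be simulated, so we may assume that only the target is queried.

Let $\mathbb P_0$ be the law of the transcript when the target is zero. For $\ell\le L$, let $\mathbb P_\ell$ be its law when the target, independently on each cell, equals $\mu_\ell=2^\ell\gamma$ with probability $p_\ell=2\cdot4^{-\ell}$ and zero otherwise. By a Chernoff bound, the margin is at least $\gamma$ except with probability $e^{-dp_\ell/8}\le\delta$. Hence
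$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)\ge\log\frac1{6\delta}\ge\frac12\log\frac1\delta .$$
It remains to prove that
$$\sum_\ell\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)\le C\gamma^2T.\tag{13}$$

Fix $\ell$ and drop it from the notation. Let $n_i$ be the number of answers from cell $i$, let $S_i$ be their sum, and put $Z_i=\exp(\mu S_i-\mu^2n_i/2)$. The likelihood ratio is $\prod_i(1-p+pZ_i)$, and $\mathbb E_0Z_i=1$. With $F(u)=u-\log(1+u)$, it follows that
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)=\sum_i\mathbb E_0F\big(p(Z_i-1)\big).$$

Fix a non-zero continuous function $\omega:\mathbb R\to[0,1]$ supported on $[1,2]$, and define
$$\varphi(x)=\int_0^x(x-y)\,\frac{\omega(\log y)}{y^2}\,dy .$$
Then $\varphi\ge0$, $\varphi(1)=0$, $\varphi'$ is bounded, and $x^2\varphi''(x)=\omega(\log x)$. Since $2e^2<15$, we also have $\varphi(x)\ge cx$ for $x\ge15$. We claim that for $p\le1/2$ and $x>0$,
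$$F\big(p(x-1)\big)\le Cp^2(x-1-\log x)+Cp\,\varphi(x).\tag{14}$$
For $x\le15$, use $F(u)\le u^2$ for $u\ge-1/2$, together with $(x-1)^2\le C(x-1-\log x)$. For $x>15$, use $F(u)\le u$ for $u\ge0$.

For the first term of (14), we have
$$\sum_i\mathbb E_0(Z_i-1-\log Z_i)=\frac{\mu^2}2\sum_i\mathbb E_0n_i\le\frac{\mu^2T}2 .$$
Since $p\mu^2=2\gamma^2$, this term contributes at most $Cp_\ell\gamma^2T$ to the divergence. These contributions sum to at most $C\gamma^2T$ over $\ell$.

For the second term, realise successive answers under $\mathbb P_0$ as the increments of one Brownian motion over unit intervals. This extends $S_i$, $n_i$ and $Z_i$ to continuous time, with $Z_i$ changing only while cell $i$ is being queried. At time $s$, let $S(s)$ and $n(s)$ be the running sum and elapsed time of the cell then being queried. Itô's formula gives
$$p_\ell\sum_i\mathbb E_0\varphi(Z_i)=\gamma^2\,\mathbb E_0\int\omega\Big(\mu_\ell S(s)-\tfrac12\mu_\ell^2n(s)\Big)\,ds ,\tag{15}$$
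where the integral runs over the duration of the audit. The stochastic integral has mean zero because $\varphi'$ is bounded and $Z_i$ has bounded second moments up to time $T$.

For any fixed $S$ and $n>0$, at most four values of $\ell$ satisfy $1\le\mu_\ell(S-\mu_\ell n/2)\le2$. Indeed, this condition forces $S>0$ and $\mu_\ell<2S/n$. At most one $\mu_\ell$ lies in $(S/n,2S/n)$. If $\mu_\ell\le S/n$, the condition forces $1/S\le\mu_\ell\le4/S$, which leaves at most three values.

The right sides of (15) therefore sum to at most $4\gamma^2T$. This proves (13). ∎

### B.3 Fixed Protocols Cannot Be Dimension-Free

The last bound separates adaptive audits from protocols chosen in advance. Its Hadamard construction is in the spirit of [19].

**Proposition 10 (Lower bound for fixed protocols).** *Let the design be normalised, let $d\ge64$ be a power of two, and let $N\ge d/2+2$. Suppose that the points at which the target is queried are chosen, possibly at random, before any answer is seen. Then the audit needs a budget of more than $\sqrt d\,\sigma^2/(8\gamma^2)$ queries for the target. If all models are queried equally often, its cost exceeds $N\sqrt d\,\sigma^2/(8\gamma^2)$.*

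*Proof.* Let $O$ be the symmetric orthogonal Sylvester–Hadamard matrix, with entries $\pm d^{-1/2}$. Its eigenspace $U$ for the eigenvalue $1$ has dimension $d/2$. Draw the response vector of the target from either $\mathcal N(0,4\gamma^2(I+O))$ or $\mathcal N(0,4\gamma^2I)$.

The first law is supported on $U$. Place the peers, with repetitions if necessary, at the vertices of a simplex in $U$ that has probability at least $0.99$ under this law. Under the second law, the squared margin is at least $4\gamma^2/d$ times a chi-squared variable with $d/2$ degrees of freedom. By Chebyshev's inequality, the margin is then at least $\gamma$ except with probability $16/d\le1/4$. The audit thus distinguishes the two priors with total error at most $2\delta+0.26<3/4$.

Condition on the allocation, with $n_i$ target queries at point $i$, and suppose that $\sum_in_i\le\sqrt d\,\sigma^2/(8\gamma^2)$. The sample means at the queried points are sufficient. Standardise them to have covariance $I$ under the second prior. Under the first prior their covariance is $I+\Xi$, where
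$$\Xi_{ij}=O_{ij}\sqrt{c_ic_j},\qquad c_i=\frac{4\gamma^2}{4\gamma^2+\sigma^2/n_i}\le\frac{4\gamma^2n_i}{\sigma^2}.$$
Hence $\|\Xi\|_F=d^{-1/2}\sum_ic_i\le1/2$. The relative entropy between the two Gaussian laws is
$$\tfrac12\big(\operatorname{tr}\Xi-\log\det(I+\Xi)\big)\le\tfrac12\|\Xi\|_F^2\le\tfrac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Every test therefore has total error at least $3/4$, which is a contradiction. ∎
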